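# Beyond the kernel rate: minimax estimation of persistent shock-driven volatility, with application to large covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of a variance that moves like a rescaled random walk converge at the rate $T^{-1/4}$. We determine when dependence between volatility and the shocks of the data permits a faster rate. In our model, the rescaled increment of log-volatility is an unknown bounded, regular function of the series' own unobserved shock and of any number of observed shocks, plus an unexplained term of size $\nu$. For i.i.d. shocks with a regular density, and for every class of such functions with a common feedback index $\beta$, the minimax time-averaged squared error is of exact order
$$T^{-1}\Big[\log T+\inf_{\epsilon>0}\big\{\log N(\epsilon)+\sqrt T\big(\sqrt{\beta^2+\nu^2+\epsilon^2}-\beta\big)\big\}\Big],$$
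where $N(\epsilon)$ is the covering number of the class. We also obtain spectral norm bounds for thresholded estimates of large sparse covariance matrices with light-tailed data, when either correlations are constant or the entries are driven by observed shocks. If a fixed number of unknown observed shocks explains all the variation of each volatility or entry, the rate for a constant covariance matrix is recovered up to a logarithmic factor.

## 1 Introduction

Persistent stochastic change in a variance is usually estimated by local averaging. When the steps have size $T^{-1/2}$, the best window has length $T^{1/2}$ and the error has order $T^{-1/4}$; see Foster and Nelson (1996) and Giraitis, Kapetanios, and Yates (2014). Dendramis, Giraitis, and Kapetanios (2017), henceforth DGK, carried this rate over to large sparse covariance matrices. In their model $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$, the scaling $\boldsymbol H_t$ may depend on the shocks $\boldsymbol x_t$, and they show that kernel estimation tolerates this dependence. We ask how much can be gained by using it. Past returns appear to explain much of the variation in volatility (Guyon and Lekeufack, 2023), and a large dataset offers many candidate shocks, but the form of the dependence is unknown.

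For serially independent shocks with a regular density and bounded, regular news impact functions, we answer the question up to constants. The answer covers every class of such functions with a given feedback index. The kernel rate can be improved if and only if three conditions hold: the unexplained part of the increments vanishes, the feedback is asymptotically non-negative, and the entropy of the class is $o(\sqrt T)$. For a fully explained volatility with an $s$-smooth news impact curve, $s\ge1$, the optimal rate is $T^{-(4s+1)/(8s+4)}$, $T^{-(2s+1)/(4s+4)}$ or $T^{-1/4}$ under positive, zero or negative feedback respectively. The first two are faster even than the regression rate $T^{-s/(2s+1)}$.

The closest earlier work is Nelson and Foster (1994), continued for score-driven filters by Beutner, Lin, and Lucas (2023). It fixes a possibly misspecified filter and optimises its error at the scale $T^{-1/4}$. The square root in our formula is the steady state Kalman variance that underlies that analysis. Nonparametric news impact curves were estimated by Engle and Ng (1993), Bühlmann and McNeil (2002) and Linton and Mammen (2005), in models whose memory does not grow with $T$. Goldentayer, Klebaner, and Liptser (2004) track a smooth volatility that is independent of the noise. We know of no earlier minimax theory for an unknown feedback in the persistent regime.

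Our proofs borrow the affinity bound of Haussler and Opper (1997) and the aggregation argument of Juditsky, Rigollet, and Tsybakov (2008). The usual balance $\log N(\epsilon)=T\epsilon^2$ of Yang and Barron (1999) gives the wrong rate here, and two exponential inequalities for the error of a filter supply the right one. Our model is more structured than that of DGK, who allow mixing shocks. The estimators search over a net of functions, and we make no claim of computational efficiency.

## 2 Estimation and thresholding

Throughout, $\eta=T^{-1/2}$, and $E_t$ is the conditional expectation given the past $\mathcal F_{t-1}$. We fix $L\ge1$ and $0<\delta<1/2$. Constants $c,C>0$ depend only on $L$, and on $\delta$ where it appears. All statements are for $T$ larger than such a constant.

We start with a scalar problem. We observe $(Y_t,z_t)$, $1\le t\le T$, where
$$Y_t=\theta_t+\xi_t,\qquad \theta_{t+1}=\theta_t+\eta\{g(\xi_t,z_t)-Eg+u_t\},\tag{1}$$
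and $Eg=Eg(\xi_t,z_t)$. The leading example is $y_t=e^{\theta_t}x_t$, with $Y_t=\log|y_t|$, $\xi_t=\log|x_t|$ and the normalisation $E\log|x_t|=0$. The vector $z_t$, of any dimension, may contain external news and the signs of all series in a panel. If it contains the sign of $y_t$, then $g$ may be an asymmetric function of the unobserved shock $x_t$.

**Assumption 1** *The value $\theta_1\in[-L,L]$ is non-random, $(\xi_t,z_t,u_t)$ is $\mathcal F_t$-measurable, and for some $\nu\in[0,L]$,*
$$E_t\xi_t=0,\quad E_te^{|\xi_t|/L}\le2,\qquad |u_t|\le L,\quad E_tu_t=0,\quad E_tu_t^2\le\nu^2 .$$
*The pair $(\xi_t,z_t)$ is independent of $\mathcal F_{t-1}$, with a law that does not depend on $t$. When all functions considered depend on $z_t$ alone, this last requirement is imposed on $z_t$ only.*

The tail condition concerns $\log|x_t|$, so it allows Student shocks with any degrees of freedom. We call a function $f$ *regular* if there is a number $\beta(f)$ such that, for all $\Delta$,
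$$|f|\le L,\quad |f(\xi+\Delta,z)-f(\xi,z)|\le L|\Delta|,\quad |Ef(\xi_t+\Delta,z_t)-Ef-\beta(f)\Delta|\le L\Delta^2.\tag{2}$$
We call $\beta(f)$ the *feedback index*; clearly $|\beta(f)|\le L$. For a function of a Gaussian shock, $\beta(f)=\operatorname{cov}(f,x_t^2)/Ex_t^2$. Thus $\beta(f)>0$ means that large shocks raise volatility, and pure leverage has index zero. Functions of $z_t$ alone also have index zero. The sign of the index plays the role of the invertibility condition of Straumann and Mikosch (2006).

The next assumption is needed only for the lower bound. It holds for Gaussian and Student $x_t$ when $|x_t|$ is independent of $z_t$.

**Assumption 2** *The pairs $(\xi_t,z_t)$ are i.i.d., and $\xi_t$ has a positive conditional density $q(\xi|z)$ such that, for all $\Delta$,*
$$E\log\frac{q(\xi_t|z_t)}{q(\xi_t+\Delta|z_t)}\le L\Delta^2e^{L|\Delta|}.$$

**Minimax risk.** Let $d(f,g)$ be the standard deviation of $(f-g)(\xi_t,z_t)$. For a class $\mathcal G$, let $N(\epsilon)$ be the least size of a subset of $\mathcal G$ within distance $\epsilon$ of every element of $\mathcal G$. Set
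$$\phi(\epsilon)=\sqrt{\beta^2+\nu^2+\epsilon^2}-\beta,\qquad \mathcal C_T=\log T+\inf_{\epsilon>0}\{\log N(\epsilon)+\sqrt T\phi(\epsilon)\}.\tag{3}$$

**Theorem 1** *Fix $\nu\in[0,L]$ and a law of $(\xi_t,z_t)$ satisfying Assumptions 1 and 2. Let $\mathcal G$ be any non-empty class of regular functions with $\beta(g)=\beta$ for all $g\in\mathcal G$. Then*
$$c\,\frac{\mathcal C_T}{T}\le\inf_{\hat\theta}\,\sup\ \frac1T\sum_{t=1}^TE(\hat\theta_t-\theta_t)^2\le C\,\frac{\mathcal C_T}{T}.\tag{4}$$
*The infimum is over all estimates $\hat\theta_t$ based on $(Y_s,z_s)$, $s<t$. The supremum is over $g\in\mathcal G$ and over all $\theta_1$ and $(u_t)$ allowed by Assumption 1.*

The class, the law, $\beta$ and $\nu$ may all change with $T$. Always $\mathcal C_T\le C\sqrt T$, which is the kernel rate. Writing $\beta_-=\max(-\beta,0)$, we have $\mathcal C_T=o(\sqrt T)$ if and only if $\nu\to0$, $\beta_-\to0$ and $\log N(\epsilon)=o(\sqrt T)$ for every fixed $\epsilon$.

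For examples, take Gaussian $x_t$, $\nu=0$ and a fixed regular $g_0$ with index $\beta$.

- **Class A** consists of $g_0+f(x_t)$, where $f$ ranges over a Hölder ball of order $s\ge1$, is supported in a fixed bounded interval, and has $\beta(f)=0$. Here $\log N(\epsilon)\asymp\epsilon^{-1/s}$ for small $\epsilon$ (Kolmogorov and Tikhomirov, 1959; one linear constraint does not change the order).
- **Class B** consists of $g_0+b'z_t$ with $\|b\|_1\le1$, where $z_t$ holds between $T$ and $T^L$ independent symmetric signs. Here $\log N(\epsilon)\asymp\epsilon^{-2}\log T$ for $T^{-1/3}\le\epsilon\le1/2$ (Schütt, 1984).
- **Class C** is the part of class B in which $b$ has at most a fixed number $k$ of non-zero entries. Here $\log N(1/T)\le Ck\log T$.

The minimax root mean squared errors have the following exact orders.

| Class | $\beta>0$ | $\beta=0$ | $\beta<0$ |
|---|---|---|---|
| A | $T^{-(4s+1)/(8s+4)}$ | $T^{-(2s+1)/(4s+4)}$ | $T^{-1/4}$ |
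| B | $T^{-3/8}(\log T)^{1/4}$ | $T^{-1/3}(\log T)^{1/6}$ | $T^{-1/4}$ |
| C | $(\log T/T)^{1/2}$ | $(\log T/T)^{1/2}$ | $T^{-1/4}$ |

**The estimators.** A *filter* $e=(f,\omega,\vartheta,H)$ is the recursion
$$\theta^e_1=\vartheta,\qquad \theta^e_{t+1}=\theta^e_t+H^{-1}(Y_t-\theta^e_t)+\eta\{f(Y_t-\theta^e_t,z_t)-\omega\}.\tag{5}$$
Here $f$ is regular, $\omega$ and $\vartheta$ lie in $T^{-1}\mathbb Z\cap[-L,L]$, and the bandwidth satisfies $\sqrt T\le H\le T$. With $f=\omega=0$ this is exponential smoothing. The last term removes the explained part of the increment. What remains is a smaller random walk, which permits a longer window.

Let $\bar Y_t$ be the mean of the $\lceil\sqrt T\rceil$ observations before date $t$, or zero if there are fewer. Let $\bar\theta^e_t$ be the projection of $\theta^e_t$ on $[\bar Y_t-6L,\bar Y_t+6L]$, and put $\mathrm{RSS}_n(e)=\sum_{t\le n}(Y_t-\bar\theta_t^e)^2$.

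Take a finite or countable list of regular functions $f_j$, $j\ge1$, with weights $\ell_j$ such that $\sum_{j\ge1} e^{-\ell_j}\le1$. Add $f_0=0$ with $\ell_0=0$. Consider all filters with $f$ in the list and $H$ of the form $2^k\sqrt T$. Let $\hat\theta_t$ be the average of their $\bar\theta_t^e$, with weights proportional to $\exp\{-\ell_j-a\,\mathrm{RSS}_{t-1}(e)\}$, where $a$ is the constant of Lemma 3.

**Theorem 2** *Let Assumption 1 hold and let $g$ be regular. Then for all $n\le T$ and all $j$,*
$$\sum_{t=1}^nE(\hat\theta_t-\theta_t)^2\le C\{\ell_j+\log T+n\eta\,\phi_j\},\qquad \phi_j=\sqrt{\beta(f_j)^2+\nu^2+d(f_j,g)^2}-\beta(f_j).\tag{6}$$

Given the list and $L$, this estimator needs no knowledge of $\beta$, $\nu$ or the law of the shocks. For matrices we also need control at each date, which least squares selection provides.

**Theorem 3** *Let Assumption 1 hold and let $g$ be regular. Let $\mathcal N$ be a finite set of regular functions with $\beta(f)\ge\beta$, one of which has $d(f,g)\le\epsilon$. Put $B=\log(T|\mathcal N|)+\sqrt T\phi(\epsilon)$, and suppose that*
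$$\sqrt T\le H\le c_0T/B\tag{7}$$
*for a sufficiently small constant $c_0$. Let $\hat e$ minimise $\mathrm{RSS}_n$, $n=\lfloor\delta T/2\rfloor$, among the filters with $f\in\mathcal N$ and bandwidth $H$. Then for $\delta T\le t\le T$ and $\zeta>0$,*
$$P\big(|\theta^{\hat e}_t-\theta_t|>\zeta H^{-1/2}\big)\le C\exp(-c\zeta^2)+C\exp(-cT/H).\tag{8}$$
*The condition $E_tu_t=0$ may be weakened to $|E_tu_t|\le L\sqrt T H^{-3/2}$.*

For a suitable net, $B\le2\mathcal C_T$. The last sentence admits an additional drift of order $1/T$ per period whenever $H\le T^{2/3}$.

For classes A and B with $\beta\ge0$, the bound (6) at $n=\lfloor\delta T\rfloor$ can be made a small multiple of $\mathcal C_T$ by taking $\delta$ small. The lower bound in (4) then also holds for the average over $t\ge\delta T$. So for these classes the order $H^{-1/2}$, with the largest $H$ in (7), cannot be improved in mean square.

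**Thresholding estimation.** Let $\boldsymbol y_t$ be $p$-variate, with $E_t\boldsymbol y_t=0$ and $\boldsymbol\Sigma_t=E_t[\boldsymbol y_t\boldsymbol y_t']=[\sigma_{ij,t}]$. Suppose that each row of $\boldsymbol\Sigma_t$ has at most $n_p$ non-zero entries. As in Bickel and Levina (2008), $T_\lambda$ sets to zero all entries of absolute value at most $\lambda$. We consider two scenarios.

(a) *Entries driven by observed shocks.* For each $i,j$, model (1) holds with $Y_t=y_{it}y_{jt}$ and $\theta_t=\sigma_{ij,t}$, and all functions depend on $z_t$ alone. Correlations may vary over time. Since a random walk can leave the positive definite cone, the model for $\boldsymbol y_t$ is required only before a predictable stopping time $\tau_0$. We set $\hat{\boldsymbol\Sigma}_t=T_\lambda([\hat\sigma_{ij,t}])$, where $\hat\sigma_{ij,t}$ is the estimate of Theorem 3.

(b) *Random scaling.* Here $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$, where $\boldsymbol H_t=\operatorname{diag}(e^{\theta_{it}})$ and the $\boldsymbol x_t$ are i.i.d., independent of the past, with $E\exp(x_{it}^2/L)\le2$. For each $i$, model (1) holds with $Y_t=\log|y_{it}|$. Form $\hat{\boldsymbol H}_t$ from the estimates of Theorem 3, and let $\hat{\boldsymbol S}$ be the mean of $\hat{\boldsymbol H}_s^{-1}\boldsymbol y_s\boldsymbol y_s'\hat{\boldsymbol H}_s^{-1}$ over $\delta T\le s<2\delta T$. We set $\hat{\boldsymbol\Sigma}_t=\hat{\boldsymbol H}_tT_\lambda(\hat{\boldsymbol S})\hat{\boldsymbol H}_t$.

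Each scalar problem may have its own $g$, $z_t$ and $\mathcal N$. Let $B$ now denote the largest of the corresponding values.

**Theorem 4** *Suppose that each scalar problem satisfies the conditions of Theorem 3, and that $\sqrt T\le H\le c_0T/(B+\log p)$ with $c_0$ sufficiently small. Let*
$$\lambda=\kappa\sqrt{\log(pT)/H}$$
*with $\kappa$ a sufficiently large constant. Then, with probability at least $1-C/(pT)$, the following hold simultaneously for $2\delta T\le t\le T$.*

*(i) In scenario (a), $\|\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_t\|\le Cn_p\lambda$ if $t<\tau_0$.*

*(ii) In scenario (b), $\|\boldsymbol H_t^{-1}(\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_t)\boldsymbol H_t^{-1}\|\le Cn_p\lambda$.*

Here $\|\cdot\|$ is the spectral norm. For the kernel estimate of DGK the best bandwidth has order $\sqrt T$, whereas $H$ may now be as large as $T/(\mathcal C_T+\log p)$, up to a constant. For class C with $\beta\ge0$, the error is of order $n_p\log(pT)/\sqrt T$. We do not claim that the factors $n_p$ and $\log(pT)$ are sharp.

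## 3 Exponential inequalities

In this section $\Delta_{t+1}=\Delta_t+\eta D_t$, where $\Delta_1$ is $\mathcal F_0$-measurable and $D_t$ is $\mathcal F_t$-measurable. Constants depend only on a number $K\ge1$.

### 3.1 An inequality for misspecified filters

The first lemma shows that a filter with noisy or biased increments is unlikely to stay close to its target. Its model is the Cameron–Martin formula $E\exp(-\frac{x^2}2\int_0^1W_s^2ds)=(\cosh x)^{-1/2}$ for Brownian motion $W$, whose exponent grows only linearly in $x$.

**Lemma 1** *Let $\mu\in\mathbb R$, $\sigma,\rho\ge0$ and $\max(\sigma,\eta)\le A\le1/\eta$. Let $w_t\ge0$ be $\mathcal F_t$-measurable, with $E_tw_t\le1-\min(\Delta_t^2,1)/K$. Suppose that on $\{|\Delta_t|\le1\}$,*
$$E_t(w_t-1)^2\le K\Delta_t^2,\qquad |E_tD_t+\mu|\le K\{A(|\Delta_t|+\rho)+\Delta_t^2\},$$
$$E_t(D_t^2+|D_t|^3)\le K(\sigma^2+\Delta_t^2),\qquad E_tD_t^2\ge\sigma^2/K-K\Delta_t^2-KA\rho^2/\eta .$$
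*Then for $n\le T$,*
$$E\prod_{t=1}^nw_t\le3\exp(-cnJ+Cn\rho^2),\qquad J=\frac{\eta\sigma^2}{A}+\min\Big(\frac{\mu^2}{A^2},\,\eta A\Big).\tag{9}$$

**Proof.** Put $r=\sqrt{\eta A}$, so that $\eta\le r\le1$ and $J\le2r^2$. Let $\varepsilon\le1/(8K)$ be a small constant, fixed below. If $\eta/r>\varepsilon$, then $nJ\le2/\varepsilon^2$, and (9) follows from $E\prod w_t\le1$. So assume $\eta/r\le\varepsilon$.

Set $\tilde\mu=\mu/(Ar)$, $\tilde\sigma=\sigma/A\le1$, $\tilde\rho=\rho/r$, $v=\Delta_t/r$ and $h=\eta D_t/r$. Then $J=r^2\{\tilde\sigma^2+\min(\tilde\mu^2,1)\}$. On $\{|\Delta_t|\le1\}$ the hypotheses give
$$|E_th+r^2\tilde\mu|\le Kr^2(|v|+\tilde\rho+v^2),\qquad E_t|h|^3\le K\varepsilon r^2(\tilde\sigma^2+v^2),$$
$$r^2(\tilde\sigma^2/K-Kv^2-K\tilde\rho^2)\le E_th^2\le Kr^2(\tilde\sigma^2+v^2).$$

We use the test function $V(v)=1+a_1\sin v+a_2\cos v$, where
$$(a_1,a_2)=(\varepsilon\tilde\mu,\varepsilon)\ \text{ if }|\tilde\mu|\le1,\qquad (a_1,a_2)=(\varepsilon/\tilde\mu,0)\ \text{ otherwise.}$$
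In both cases $|a_1|$, $a_2$ and $a_1\tilde\mu$ lie in $[0,\varepsilon]$, and $|V-1|\le2\varepsilon$. Write
$$E_t[w_tV(v+h)]-V(v)=V(v)E_t(w_t-1)+E_t[(w_t-1)\{V(v+h)-V(v)\}]+E_t[V(v+h)-V(v)].$$
The first term is at most $-r^2v^2/(2K)$. By the Cauchy–Schwarz inequality, the second is at most $Kr^2(|a_1|+a_2)|v|(\tilde\sigma+|v|)$. To the third we apply Taylor's formula, using $|V'''|\le2\varepsilon$ and
$$-\tilde\mu V'(v)\le-a_1\tilde\mu+\varepsilon v^2+a_2|\tilde\mu v|,\qquad |V'(v)|\le\min(|a_1|+a_2|v|,\,2\varepsilon),$$
$$V''(v)\le-a_2+\min(a_2v^2+|a_1v|,\,3\varepsilon).$$
The sum of the three terms, divided by $r^2$, is therefore at most
$$-\frac{v^2}{2K}-a_1\tilde\mu-\frac{a_2\tilde\sigma^2}{2K}+C\big\{\varepsilon v^2+|v|(|a_1|+a_2|\tilde\mu|+a_2\tilde\sigma+\tilde\rho)+a_1^2+\tilde\rho^2+\varepsilon^2\tilde\sigma^2\big\},$$
with $C$ independent of $\varepsilon$. Take $C\varepsilon\le1/(4K)$ and maximise over $v$. This leaves
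$$-a_1\tilde\mu-\frac{a_2\tilde\sigma^2}{2K}+C'(a_1^2+a_2^2\tilde\mu^2+\varepsilon^2\tilde\sigma^2+\tilde\rho^2).$$
For small $\varepsilon$ and either choice of $(a_1,a_2)$, this is at most $-c\{\tilde\sigma^2+\min(\tilde\mu^2,1)\}+C'\tilde\rho^2$. Hence
$$E_t[w_tV(\Delta_{t+1}/r)]\le V(\Delta_t/r)-cJ+C\rho^2.\tag{10}$$

On $\{|\Delta_t|>1\}$ the left side is at most $(1-1/K)(1+2\varepsilon)\le V(\Delta_t/r)-1/(2K)$. Since $J\le2$, (10) holds there too. As $1/2\le V\le3/2$, the right side of (10) is at most $V(\Delta_t/r)\exp(-cJ+C\rho^2)$, with new constants. Iteration proves (9). □

### 3.2 Inequalities for stable filters

**Lemma 2** *Let $\sqrt T\le H\le T$, $\gamma=\sqrt T/H$ and $\gamma/2\le\Gamma\le K$. Suppose that on $\{|\Delta_t|\le1\}$,*
$$|E_tD_t+\Gamma\Delta_t|\le K(\Gamma H^{-1/2}+\Delta_t^2),\qquad E_t[D_t^2e^{|D_t|/K}]\le K(\gamma\Gamma+\Delta_t^2).$$
*There is a constant $b\in(0,1)$ with the following property. Fix $t_0\le T$, let $\tau=\min\{t\ge t_0:|\Delta_t|>b\gamma\}$, and let $P_0$ denote probability given $\mathcal F_{t_0-1}$.*

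*(a) If $H\Delta_{t_0}^2\le K$, then*
$$P_0\Big(\tau\le T\ \text{ or }\ \sum_{t=t_0}^T\Delta_t^2>CT/H\Big)\le CTe^{-cT/H}.$$

*(b) Let $t_0\le t\le T$. If $H\Delta_{t_0}^2\le K$ or $t\ge t_0+T/K$, then for all $\zeta>0$,*
$$P_0(\tau>t,\ |\Delta_t|>\zeta H^{-1/2})\le Ce^{-c\zeta^2}.$$

**Proof.** Put $\alpha=\eta\Gamma\in[1/(2H),1]$ and note that $H\eta\gamma=1$. For a small constant $c_1$, let
$$V_t=\exp\{c_1H\min(\Delta_t^2,b^2\gamma^2)\},\qquad X=\log(V_{t+1}/V_t).$$
Suppose that $|\Delta_t|\le b\gamma$. Then $\Delta_t^2\le2\gamma\Gamma$, and
$$X\le c_1H(2\eta\Delta_tD_t+\eta^2D_t^2),\qquad |X|\le c_1H\eta|D_t|(2|\Delta_t|+\eta|D_t|),\qquad |X|\le2c_1|D_t|.$$
For $c_1\le1/(4K)$ it follows that
$$E_tX\le c_1\alpha\{-(2-4Kb)H\Delta_t^2+2K\sqrt H|\Delta_t|+C\},\qquad E_t[X^2e^{|X|}]\le Cc_1^2\alpha(H\Delta_t^2+1).$$
Take $b=1/(8K)$ and $c_1$ small. From $e^X\le1+X+X^2e^{|X|}$, and then from convexity of the exponential,
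$$E_tV_{t+1}\le V_t\exp\{\alpha(C-c_1H\Delta_t^2)\}\le(1-\alpha)V_t+\alpha e^C.\tag{11}$$
Since $\{\tau>t\}\in\mathcal F_{t-1}$, induction gives
$$E[V_tI(\tau\ge t)\mid\mathcal F_{t_0-1}]\le(1-\alpha)^{t-t_0}V_{t_0}+e^C.$$

The right side is bounded by a constant if $H\Delta_{t_0}^2\le K$. It is also bounded if $t\ge t_0+T/K$, because always $V_{t_0}\le\exp(c_1b^2T/H)$, while $(1-\alpha)^{t-t_0}\le\exp\{-T/(2KH)\}$. Markov's inequality gives (b).

On $\{\tau=t\}$ we have $V_t=\exp(c_1b^2T/H)$. Summing over $t$ gives the bound on $P_0(\tau\le T)$ in (a). Finally, by (11), the process
$$V_t\exp\Big\{\alpha\sum_{s=t_0}^{t-1}(c_1H\Delta_s^2-C)\Big\},$$
stopped at $\tau$, is a supermartingale. At time $T+1$ it exceeds $e^{\alpha T}$ with probability at most $Ce^{-T/(2H)}$. If it does not, and $\tau>T$, then $\sum_{s=t_0}^T\Delta_s^2\le CT/H$. □

## Proofs of Theorems 1–4

For a filter $e$, write $\Delta_t=\theta_t-\theta^e_t$ and $\bar\Delta_t=\theta_t-\bar\theta^e_t$, and set
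$$\gamma=\sqrt T/H,\quad \Gamma=\beta(f)+\gamma,\quad \mu=Ef-\omega,\quad \sigma=\{d(f,g)^2+\mu^2\}^{1/2}+\nu+\gamma.\tag{12}$$
Call the filter *stable*, with constant $K_0$, if
$$\Gamma\ge\gamma/2,\qquad \sigma^2\le K_0\gamma\Gamma,\qquad |\mu|\le K_0\Gamma H^{-1/2}.\tag{13}$$
By Lemma 4(i), a stable filter satisfies the hypotheses of Lemma 2, with $K$ depending only on $K_0$ and $L$.

In the proofs of Theorems 2 and 3 we replace $\bar Y_t$ by $\theta_t$ whenever $|\bar Y_t-\theta_t|>5L$. By Lemma 3(i), this changes the procedures only on an event of probability at most $2Te^{-c\sqrt T}$. That probability is absorbed in (8), since $T/H\le\sqrt T$. By the Cauchy–Schwarz inequality and Lemma 3(i), the event contributes $o(1)$ to (6). After the replacement, Lemma 3(ii) gives
$$\min(|\Delta_t|,1)\le|\bar\Delta_t|\le\min(|\Delta_t|,11L).\tag{14}$$
We write
$$X_n(e)=\mathrm{RSS}_n(e)-\sum_{t\le n}\xi_t^2=\sum_{t\le n}(2\xi_t\bar\Delta_t+\bar\Delta_t^2).$$

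**Proof of Theorem 2.** Put $Z_t=\sum_e\exp\{-\ell_j-aX_{t-1}(e)\}$, so that $Z_1\le CT^3$. Let $\pi_t(e)$ be the normalised weights. By Lemma 3(iii), (14) and convexity,
$$E_t[Z_{t+1}/Z_t]\le\sum_e\pi_t(e)\exp(-3a\bar\Delta_t^2/4)\le1-c(\hat\theta_t-\theta_t)^2.$$
Jensen's inequality gives $E\log Z_{n+1}\le\log Z_1-c\sum_{t\le n}E(\hat\theta_t-\theta_t)^2$. On the other hand, $E\log Z_{n+1}\ge-\ell_j-a\sum_{t\le n}E\bar\Delta_t^2$ for each filter built on $f_j$. Therefore
$$\sum_{t\le n}E(\hat\theta_t-\theta_t)^2\le C\Big(\ell_j+\log T+\sum_{t\le n}E\bar\Delta_t^2\Big).\tag{15}$$

Put $x=\phi_j+C_1\eta\log T$, with $C_1$ large.

If $x\le1$, choose $f=f_j$ and an available bandwidth with $x\le\gamma\le2x$. Choose $\omega$ and $\vartheta$ so that $|\mu|\le1/T$ and $|\Delta_1|\le1/T$. Since $1/T\le\gamma H^{-1/2}$, Lemma 4(ii) shows that this filter is stable with an absolute constant.

If $x>1$, choose $f=0$, $\omega=0$, $\gamma=1$ and the same $\vartheta$. This filter is stable with a constant depending on $L$.

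In both cases Lemma 2 and (14) give $E\bar\Delta_t^2\le C/H+CTe^{-cT/H}$. Here $1/H=\eta\gamma\le2\eta x$, and $T/H\ge\min(C_1\log T,\sqrt T)$. Substitution in (15) proves (6). □

**Proof of Theorem 1.** For the upper bound, choose $\epsilon$ with $\log N(\epsilon)+\sqrt T\phi(\epsilon)\le\mathcal C_T$. Apply Theorem 2 to a minimal $\epsilon$-net, with $\ell_j=\log N(\epsilon)$.

For the lower bound, take an estimator with $\sum_tE(\hat\theta_t-\theta_t)^2\le R$ in every admissible model.

*Step 1: reduction to an affinity.* Given $W=(g,\theta_1,u_1,\dots,u_T)$, recursion (1) with $\xi_t=Y_t-\theta_t$ makes $\theta_t$ a function $\theta_t^W$ of the past data. Relative to Lebesgue measure and the law of the $z_t$, the data have density $p_W=\prod_tq(Y_t-\theta_t^W|z_t)$.

Let $\bar\theta_t$ be the projection of $\hat\theta_t$ on $[\bar Y_t-6L,\bar Y_t+6L]$, and put $p_*=\prod_tq(Y_t-\bar\theta_t|z_t)$. We use priors under which $W$ is independent of the shocks, and the $u_t$ are either zero or i.i.d. uniform on $\{-\nu,\nu\}$, independently of $(g,\theta_1)$.

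Apply Assumption 2 at each date. Lemma 3(ii) handles the event $|\bar Y_t-\theta_t|\le5L$, and the tail bound of Lemma 3(i) handles its complement. The Kullback–Leibler divergence thus satisfies $E_W\mathrm{KL}(p_W,p_*)\le C(R+1)$.

Let $W'$ be an independent copy of $W$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathcal A:=E\int\sqrt{p_Wp_{W'}}=\int\big(E_W\sqrt{p_W}\big)^2\ge\Big(E_W\int\sqrt{p_Wp_*}\Big)^2\ge e^{-C(R+1)}.\tag{16}$$

Now generate the data under $W$, and put
$$\Delta_t=\theta_t^W-\theta_t^{W'},\qquad w_t=\{q(\xi_t+\Delta_t|z_t)/q(\xi_t|z_t)\}^{1/2}.$$
Then $\mathcal A=E\prod_{t\le T}w_t$. We use the filtration in which $g,g',\theta_1,\theta_1'$ are known at time zero and $(\xi_t,z_t,u_t,u_t')$ is revealed at time $t$.

Since $E_tw_t^2=1$, we have $E_t(w_t-1)^2=2(1-E_tw_t)\le-2E_t\log w_t$. By Assumption 2 this is at most $C\Delta_t^2$ when $|\Delta_t|\le1$. Moreover,
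$$|\Delta_t|=|E_t[\xi_t(w_t^2-1)]|\le C(1+|\Delta_t|)\{E_t(w_t-1)^2\}^{1/2}.$$
Hence $E_tw_t\le1-c\min(\Delta_t^2,1)$, and $w_t$ meets the requirements of Lemma 1.

*Step 2: the entropy term.* Take $\theta_1=0$ and $u_t=\pm\nu$, and condition on $g,g'$. The increments
$$D_t=g(\xi_t,z_t)-Eg-g'(\xi_t+\Delta_t,z_t)+Eg'+u_t-u_t'$$
are bounded. With $\sigma^2=d(g,g')^2+2\nu^2$, (2) gives
$$|E_tD_t|\le|\beta\Delta_t|+L\Delta_t^2,\qquad |(E_tD_t^2)^{1/2}-\sigma|\le L|\Delta_t|.$$
So Lemma 1 applies with $\mu=\rho=0$ and $A=|\beta|+\sigma+\eta$. Define
$$\chi(\epsilon)=\frac{\epsilon^2+\nu^2}{|\beta|+\sqrt{\epsilon^2+\nu^2}},$$
with $0/0=0$. This function is continuous and increases to infinity. Treating $\sigma\ge\eta$ and $\sigma<\eta$ separately, we find $TJ\ge\frac12\sqrt T\chi(d(g,g'))-1$. Thus
$$E\Big[\prod_tw_t\,\Big|\,g,g'\Big]\le C\exp\{-c\sqrt T\chi(d(g,g'))\}.$$

Use this in (16), first with $g$ fixed, and then with $g$ uniform on a set of $M$ functions at mutual distances greater than $\epsilon$. In the second case $\mathcal A\le1/M+C\exp\{-c\sqrt T\chi(\epsilon)\}$. Such a set exists for every finite $M\le N(\epsilon)$. Hence, with $R'=C(R+1)$,
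$$\sqrt T\chi(0)\le R',\qquad \min\{\log N(\epsilon),\sqrt T\chi(\epsilon)\}\le R'\quad\text{for all }\epsilon>0.$$
Choose $\epsilon$ with $\sqrt T\chi(\epsilon)=2R'$. Then $\log N(\epsilon)\le R'$, and so
$$\inf_{\epsilon>0}\{\log N(\epsilon)+\sqrt T\chi(\epsilon)\}\le C(R+1).\tag{17}$$

*Step 3: the initial value.* Now fix $g$, take $u_t=0$, and let $\theta_1$ be uniform on $[0,1]$. Then $|D_t|\le L\min(|\Delta_t|,2)$. For $t\le\sqrt T$ this gives $|\Delta_t|\ge c|\Delta_1|$. Consequently $\mathcal A\le E\exp(-c\sqrt T\Delta_1^2)\le CT^{-1/4}$, and by (16),
$$\log T\le C(R+1).\tag{18}$$

*Step 4: negative feedback.* Keep the prior of Step 3 and let $\beta<0$. On $\{|\Delta_t|\le1\}$, expanding $(1+\eta D_t/\Delta_t)^{-1/2}$ gives
$$E_t\big[w_t|\Delta_{t+1}/\Delta_t|^{-1/2}\big]\le1-c\Delta_t^2+\eta\beta/2+C\eta|\Delta_t|+C\eta^2\le1+\eta\beta/2+C'\eta^2.$$
On $\{|\Delta_t|>1\}$ the left side is at most $(1-c)(1+C\eta)$, so the final bound holds there as well.

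We have $E|\Delta_1|^{-1/2}\le C$ and $|\Delta_{T+1}|\le C\sqrt T$. Iteration therefore yields $\mathcal A\le CT^{1/4}\exp(-\sqrt T\beta_-/2)$. By (16) and (18),
$$\sqrt T\beta_-\le C(R+1).\tag{19}$$

Finally, $\phi(\epsilon)\le2\beta_-+\chi(\epsilon)$. So (17)–(19) give $\mathcal C_T\le C(R+1)$. Since $\mathcal C_T\ge\log T$, we conclude that $R\ge c\,\mathcal C_T$. □

**Proof of Theorem 3.** Let $M$ be the number of filters considered. By (7), for $c_0$ small,
$$\log(MT^2)\le Cc_0T/H\le T/H,\qquad \phi(\epsilon)\le\gamma.$$
By Lemma 4(ii), every filter considered has $\Gamma\ge\gamma/2$ and $\epsilon^2+\nu^2+\gamma^2\le4\gamma\Gamma$. We say that an event is *likely* if its complement has probability at most $Ce^{-cT/H}$. None of the constants below depends on $c_0$, which is fixed last.

*Step 1: one filter fits well.* Choose $e^*$ with $d(f,g)\le\epsilon$, $|\mu|\le1/T$ and $|\Delta_1|\le1/T$. It is stable. By Lemma 2(a), the event $\sum_{t\le n}\Delta_t^2\le CT/H$ is likely. By Lemma 3(iii) and Markov's inequality, so is the event
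$$2a\sum_{t\le n}\xi_t\bar\Delta_t\le\frac a4\sum_{t\le n}\bar\Delta_t^2+T/H.$$
Thus $X_n(\hat e)\le X_n(e^*)\le CT/H$ is likely.

*Step 2: the selected filter is stable.* For each filter, apply Lemma 1 with
$$w_t=\exp(-2a\xi_t\bar\Delta_t-a\bar\Delta_t^2/2),\qquad \rho=H^{-1/2},\qquad A=\Gamma+\sigma+K_1\gamma,$$
where the constant $K_1$ is chosen below. Note that $\rho^2/\eta=\gamma$. By Lemmas 3(iii) and 4(i), the hypotheses hold with a constant $K$ that does not depend on $K_1$. By Markov's inequality and a union bound, it is likely that all filters satisfy
$$aX_n(e)\ge\frac a2\sum_{t\le n}\bar\Delta_t^2+cnJ-Cn/H-\log M-T/H.$$
Together with Step 1, this shows that the selected filter is likely to satisfy
$$\frac1n\sum_{t\le n}\bar\Delta_t^2\le C_2/H,\qquad J\le C_2/H=C_2\eta\gamma,\tag{20}$$
with $C_2$ independent of $K_1$.

Take $K_1=2C_2$. Then $\eta A>C_2\eta\gamma$, so (20) forces $\mu^2\le C_2A^2/H$. It also gives $\sigma^2\le C_2\gamma(\Gamma+\sigma+K_1\gamma)$. As $\gamma\le2\Gamma$, we obtain $\sigma^2\le C\gamma\Gamma$, $A\le C\Gamma$ and $|\mu|\le C\Gamma H^{-1/2}$.

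Hence $\hat e$ is stable, with a fixed constant. By (14) and (20), it also satisfies $H\Delta_{t_0}^2\le C_2$ for some $t_0\le n$.

*Step 3: later dates.* Stability is a non-random property of a filter. Apply Lemma 2(a), with $K\ge\max(C_2,3/\delta)$, to every stable filter and every $t_0\le n$. The total probability of failure is at most $CMT^2e^{-cT/H}$, which is at most $Ce^{-cT/(2H)}$ when $c_0$ is small. So it is likely that $\hat e$ is stable and has $|\Delta_t|\le b\gamma$ for all $n<t\le T$.

Given $\mathcal F_n$, the filter $\hat e$ is fixed. On the event that it is stable, apply Lemma 2(b) with $t_0=n+1$. Since $t-t_0\ge\delta T/3$, this proves (8). □

**Proof of Theorem 4.** In scenario (a), continue each scalar model from $\tau_0$ onwards with $\xi_t=u_t=0$. This preserves the assumptions and does not change the estimates before $\tau_0$.

Put $r=\sqrt{\log(pT)/H}$, which is at most one. Use (8) with $\zeta=C\sqrt{\log(pT)}$, and take a union bound over at most $p^2T$ problems and dates. With probability at least $1-C/(pT)$, all scalar errors for $t\ge\delta T$ are at most $Cr$.

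We use the following observation of Bickel and Levina (2008). If a symmetric estimate has entrywise error at most $\lambda/2$, thresholding removes every zero entry of the target and leaves an error of at most $3\lambda/2$ in the others. The spectral error is then at most $3n_p\lambda/2$. This proves (i).

For (ii), let $\boldsymbol S$ be the mean of $\boldsymbol x_s\boldsymbol x_s'$ over the dates that define $\hat{\boldsymbol S}$, and let $\boldsymbol\Sigma^{(x)}=\operatorname{var}(\boldsymbol x_t)$. By Bernstein's inequality, the entries of $\boldsymbol S-\boldsymbol\Sigma^{(x)}$ are at most $C\sqrt{\log(pT)/T}\le Cr$ in absolute value, with probability at least $1-C/(pT)$. Also,
$$|\hat S_{ij}-S_{ij}|\le(e^{2Cr}-1)\sqrt{S_{ii}S_{jj}}\le C'r.$$
For large $\kappa$ this gives $\|T_\lambda(\hat{\boldsymbol S})-\boldsymbol\Sigma^{(x)}\|\le3n_p\lambda/2$. Since $\|\boldsymbol H_t^{-1}\hat{\boldsymbol H}_t-\boldsymbol I\|\le Cr$ and $\|\boldsymbol\Sigma^{(x)}\|\le Cn_p$, (ii) follows. □

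## 4 Appendix. Auxiliary results

Both lemmas hold under Assumption 1, with $E_tu_t=0$ weakened as in Theorem 3, and with $g$ regular.

**Lemma 3** *(i) Let $\bar\xi_t$ be defined like $\bar Y_t$. Then $|\bar Y_t-\theta_t|\le4L+|\bar\xi_t|$, and $P(|\bar\xi_t|>x)\le2\exp(-cx\sqrt T)$ for $x\ge1$.*

*(ii) If $|\bar Y_t-\theta_t|\le5L$, the projection $\theta_t-\bar\Delta$ of any number $\theta_t-\Delta$ on $[\bar Y_t-6L,\bar Y_t+6L]$ satisfies $\min(|\Delta|,1)\le|\bar\Delta|\le\min(|\Delta|,11L)$.*

*(iii) There is $a=a(L)>0$ such that for $|v|\le11L$,*
$$E_te^{2av\xi_t}\le e^{av^2/4},\qquad E_t(e^{-2av\xi_t-av^2/2}-1)^2\le Cv^2.$$

**Proof.** For $|x|\le1/(2L)$ we have $E_te^{x\xi_t}\le1+x^2E_t[\xi_t^2e^{|\xi_t|/(2L)}]\le e^{Cx^2}$. Iterating this bound and applying Markov's inequality gives the tail bound in (i). The first claim of (i) holds because $|\theta_1|\le L$, $|\theta_{t+1}-\theta_t|\le3L\eta$ and $\eta\lceil\sqrt T\rceil\le4/3$.

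In (ii), the interval contains $[\theta_t-1,\theta_t+1]$ and is contained in $[\theta_t-11L,\theta_t+11L]$.

For small $a$, the first bound of (iii) follows from the bound on $E_te^{x\xi_t}$, and the second from $|e^x-1|\le|x|e^{|x|}$. □

**Lemma 4** *Consider a filter, with the notation (12), and write $\Delta_{t+1}=\Delta_t+\eta D_t$.*

*(i) On $\{|\Delta_t|\le1\}$,*
$$|E_tD_t+\mu+\Gamma\Delta_t|\le L\Delta_t^2+L\gamma H^{-1/2},\qquad E_t[D_t^2e^{|D_t|/(2L)}]\le C(\sigma^2+\Delta_t^2),$$
$$E_tD_t^2\ge\sigma^2/2-C(\nu^2+\gamma^2+\Delta_t^2).$$

*(ii) If $\beta(f)\ge\beta$ and $\phi(\epsilon)\le\gamma$, then $\Gamma\ge\gamma/2$ and $\epsilon^2+\nu^2+\gamma^2\le4\gamma\Gamma$.*

**Proof.** (i) By (1) and (5),
$$D_t=g(\xi_t,z_t)-Eg+u_t-f(\xi_t+\Delta_t,z_t)+\omega-\gamma(\xi_t+\Delta_t).$$
The first bound follows from (2) and $|E_tu_t|\le L\gamma H^{-1/2}$.

The variable $D_t'=D_t+\gamma\xi_t$ is bounded, and $E_tD_t'^2\le C(\sigma^2+\Delta_t^2)$. Separating the cases $\gamma|\xi_t|\le1$ and $\gamma|\xi_t|>1$ shows that
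$$D_t^2e^{|D_t|/(2L)}\le C\big(D_t'^2+\gamma^2\xi_t^2e^{|\xi_t|/(2L)}\big).$$
This gives the second bound.

The variable $(g-f)(\xi_t,z_t)-Eg+\omega$ has conditional second moment $d(f,g)^2+\mu^2$. The triangle inequality then yields $\sigma\le(E_tD_t^2)^{1/2}+C(\nu+\gamma+|\Delta_t|)$, which gives the third bound.

(ii) Put $\beta_+=\max(\beta,0)$. Since $2\beta_-\le\phi(\epsilon)\le\gamma$, we have $\Gamma\ge\beta_++\gamma/2$. Hence $\gamma^2\le2\gamma\Gamma$ and
$$\epsilon^2+\nu^2=\phi(\epsilon)\{\phi(\epsilon)+2\beta\}\le\gamma(\gamma+2\beta_+)\le2\gamma\Gamma.\qquad\square$$

## References

Beutner, E., Y. Lin, and A. Lucas (2023): "Consistency, distributional convergence, and optimality of score-driven filters," Tinbergen Institute Discussion Paper.

Bickel, P., and E. Levina (2008): "Covariance regularization by thresholding," *Annals of Statistics*, 36, 2577–2604.

Bühlmann, P., and A. J. McNeil (2002): "An algorithm for nonparametric GARCH modelling," *Computational Statistics & Data Analysis*, 40, 665–683.

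Dendramis, Y., L. Giraitis, and G. Kapetanios (2017): "Estimation of time varying covariance matrices for large datasets," working paper. A later version appeared in *Econometric Theory*, 37 (2021), 1100–1134.

Engle, R. F., and V. K. Ng (1993): "Measuring and testing the impact of news on volatility," *Journal of Finance*, 48, 1749–1778.

Foster, D. P., and D. B. Nelson (1996): "Continuous record asymptotics for rolling sample variance estimators," *Econometrica*, 64, 139–174.

Giraitis, L., G. Kapetanios, and T. Yates (2014): "Inference on stochastic time-varying coefficient models," *Journal of Econometrics*, 179, 46–65.

Goldentayer, L., F. Klebaner, and R. Liptser (2004): "Tracking of historical volatility," arXiv:math/0404277.

Guyon, J., and J. Lekeufack (2023): "Volatility is (mostly) path-dependent," *Quantitative Finance*, 23, 1221–1258.

Haussler, D., and M. Opper (1997): "Mutual information, metric entropy and cumulative relative entropy risk," *Annals of Statistics*, 25, 2451–2492.

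Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008): "Learning by mirror averaging," *Annals of Statistics*, 36, 2183–2206.

Kolmogorov, A. N., and V. M. Tikhomirov (1959): "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Linton, O., and E. Mammen (2005): "Estimating semiparametric ARCH(∞) models by kernel smoothing methods," *Econometrica*, 73, 771–836.

Nelson, D. B., and D. P. Foster (1994): "Asymptotic filtering theory for univariate ARCH models," *Econometrica*, 62, 1–41.

Schütt, C. (1984): "Entropy numbers of diagonal operators between symmetric Banach spaces," *Journal of Approximation Theory*, 40, 121–128.

Straumann, D., and T. Mikosch (2006): "Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach," *Annals of Statistics*, 34, 2449–2495.

Yang, Y., and A. Barron (1999): "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 27, 1564–1599.
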